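\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\def\bbp{\mathbb{P}}
\def\bbe{\mathbb{E}}
\def\bbz{\mathbb{Z}}
\def\bbn{\mathbb{N}}
\def\bbr{\mathbb{R}}
\def\Var{\operatorname{Var}}
\def\Gb{\overline{G}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\dto}{\stackrel{\mathcal{D}}{\rightarrow}}

\title{The Functional Central Limit Theorem for the Service Time Estimator
in the Discrete-Time $GI/G/\infty$ Queue:\\ A Correction and an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ``sequence of differences'' estimator of the service time distribution $G$ in the
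discrete-time $GI/G/\infty$ queue is studied. Schweer and Wichelhaus stated a functional
central limit theorem for it in the space $c_0$ of null sequences. That theorem is false as
stated: it fails for certain geometric service times, and its covariance kernel has a sign
error. A corrected theorem is proved by elementary means. For batch sizes with finite variance
and service times with finite mean, convergence in $c_0$ holds if and only if
$\sum_k \exp(-\epsilon c^k/(1-G(k)))<\infty$ for every $\epsilon>0$, where $c$ is the
probability of a time slot without arrivals. Finite dimensional convergence, and convergence in
$c_0$ with the weights $c^{k/2}$, hold without this condition.
\end{abstract}

\section{Introduction and Statement of the Result}

When customers of a queue cannot be told apart, their service times are not observable and the
service time distribution has to be recovered from the arrival and departure streams. For the
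$M/G/\infty$ queue, Brown \cite{brown} did so by measuring the time from each departure back
to the latest arrival. Blanghaps, Nov and Weiss \cite{bnw} used earlier arrivals as well, and
Edelmann and Wichelhaus \cite{ew} carried the method over to networks in discrete time. These
articles prove consistency. The limit distribution in discrete time was taken up by Schweer and
Wichelhaus \cite{sw}, the work closest to ours. For estimation from the queue length see
\cite{gold}, and for a survey of the area see \cite{ant}.

The setting is that of \cite{sw}. In time slot $t\in\bbz$ there are $A(t)$ arrivals and $D(t)$
departures. The $A(t)$ are i.i.d.\ with mean $\lambda$ and $c:=\bbp(A(0)=0)\in(0,1)$. Service
times are i.i.d.\ on $\bbn=\{1,2,\dots\}$ with distribution function $G$, and $\Gb:=1-G$. The
\emph{sequence of differences} is $Z(t):=t-\max\{s<t : A(s)>0\}$. Put
\[
H(k):=\frac{\bbe[D(0)\ind{Z(0)\le k}]}{\bbe[D(0)]},\qquad
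\widehat H_n(k):=\frac{\sum_{t=1}^n D(t)\ind{Z(t)\le k}}{\sum_{t=1}^n D(t)},\qquad
\hat c_n:=\frac1n\sum_{t=1}^n\ind{A(t)=0}.
\]
The identity $1-H(k)=c^k\Gb(k)$ of \cite{ew}, rederived in \eqref{eqMean} below, suggests the
estimator
\[
\widehat G_n(k):=1-\hat c_n^{-k}\bigl(1-\widehat H_n(k)\bigr).
\]
If $\hat c_n=0$ or no departure is observed, we set $\widehat H_n\equiv\widehat G_n\equiv1$.
Write $\mathcal G_n:=(\widehat G_n(k))_{k\in\bbn}$ and $\mathcal G:=(G(k))_{k\in\bbn}$, and let
$c_0$ be the Banach space of null sequences with the supremum norm.

The main result of \cite{sw}, their Theorem 1.1,\footnote{Statements and numbers quoted from
\cite{sw} refer to its arXiv version.} asserts that $\sqrt n(\mathcal G_n-\mathcal G)$ has a
Gaussian limit in $c_0$ whenever $\bbe[A(0)^2]<\infty$ and $\sum_k\Gb(k)^{1/2}<\infty$.
\emph{This assertion is false, so it cannot be proved at its stated strength.} If $\Gb(k)=q^k$
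with $c<q<1$, then $\sqrt n\,\|\mathcal G_n-\mathcal G\|_{c_0}\to\infty$ in probability
(Proposition \ref{PropCounter}). We prove instead the following theorem, which has weaker
standing assumptions and determines exactly when the asserted convergence takes place. We are
not aware of an earlier correction. For the statement, let
\begin{gather*}
\eta_t(k):=\lambda^{-1}D(t)\bigl(\ind{Z(t)\le k}-H(k)\bigr),\\
\tau_{k,m}:=\sum_{i\in\bbz}\bbe[\eta_0(m)\eta_i(k)],\qquad
\gamma_m:=\sum_{i\ge0}\bbe[\eta_i(m)\ind{A(0)=0}].
\end{gather*}
In \cite{sw} these two series are denoted by $\tau^2_{k,m}$ and $\tau^2_{1,m}$.

\begin{Theorem}\label{TheoremMain}
Let $\bbe[A(0)^2]<\infty$ and $\sum_k\Gb(k)<\infty$. Then the series above converge absolutely,
and the finite dimensional distributions of $\sqrt n(\mathcal G_n-\mathcal G)$ converge to those
of a centered Gaussian sequence $\mathcal V=(V_k)_{k\in\bbn}$ with
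\begin{equation}\label{eqKernel}
\begin{split}
\bbe[V_kV_m]={}&\frac{\tau_{k,m}}{c^{k+m}}+km(1-H(k))(1-H(m))\frac{1-c}{c^{k+m+1}}\\
&+k(1-H(k))\frac{\gamma_m}{c^{k+m+1}}+m(1-H(m))\frac{\gamma_k}{c^{k+m+1}}.
\end{split}
\end{equation}
Furthermore:
\begin{itemize}
\item[a)] $\bigl(c^{k/2}\sqrt n(\widehat G_n(k)-G(k))\bigr)_{k\in\bbn}\dto
(c^{k/2}V_k)_{k\in\bbn}$ in $c_0$.
\item[b)] If
\begin{equation}\label{eqT}
\sum_{k=1}^\infty\exp\Bigl(-\frac{\epsilon\,c^k}{\Gb(k)}\Bigr)<\infty
\quad\text{for every }\epsilon>0,\tag{T}
\end{equation}
where terms with $\Gb(k)=0$ are zero, then $\mathcal V\in c_0$ a.s.\ and
$\sqrt n(\mathcal G_n-\mathcal G)\dto\mathcal V$ in $c_0$.
\item[c)] Conversely, if $\mathcal V\in c_0$ a.s., and in particular if
$\sqrt n(\mathcal G_n-\mathcal G)$ converges in distribution in $c_0$, then \eqref{eqT} holds.
\end{itemize}
\end{Theorem}

Some comments on the conditions are in order. Since $\Gb\le\Gb^{1/2}$, the theorem covers every
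model admitted in \cite{sw}. Condition \eqref{eqT} holds if $\Gb(k)=o(c^k/\log k)$, and it
forces $\Gb(k)=o(c^k)$. No power moment condition on $G$ can therefore replace it. For geometric
service times, $\Gb(k)=q^k$, it means $q<c$. The weight $c^{k/2}$ in a) cannot in general be
replaced by $\theta^k$ with $\theta>\sqrt c$, again by Proposition \ref{PropCounter}. Finally,
the last two terms of \eqref{eqKernel} carry minus signs in \cite{sw}; Remark \ref{RemarkSign}
shows that this changes the value of the kernel.

The proof in \cite{sw} estimates conditional expectations given the past, applies a central
limit theorem for ergodic sequences, proves tightness for $\widehat H_n$, and ends with the
functional delta method. Our argument starts by sorting the customers by their time of
\emph{arrival}. This produces an orthogonal sum, and hence a variance bound, in a few lines. The
bound reduces the finite dimensional limit to the classical case of finitely dependent
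variables, and it gives the tightness in a) by Chebyshev's inequality. A pathwise inequality
takes the place of the functional delta method. The same reasoning proves b) when
$\sum_kc^{-k}\Gb(k)<\infty$, and Bernstein's inequality extends it to the exact condition
\eqref{eqT}.

Several ingredients are borrowed. The use of $c_0$ follows \cite{sw} and Henze \cite{henze}.
Truncation to finitely dependent sequences is a standard device in time series \cite{bd}.
Separating the randomness of arrivals from that of services is familiar from heavy traffic
limits for infinite server queues \cite{kp}. Series of the form \eqref{eqT} are the classical
criterion, associated with Vakhania, for a sequence of independent Gaussian variables to lie in
$c_0$, see \cite{vtc}.

The article is arranged as follows. Section \ref{SectionPrelims} contains the model, the
counterexample and the variance bound. Section \ref{SectionFidi} treats the finite dimensional
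distributions, and Section \ref{SectionFCLT} proves parts a), b) and c) in turn.

\section{Preliminaries}\label{SectionPrelims}

\subsection{Model and Notation}

Let $(S_{s,\nu})_{s\in\bbz,\nu\in\bbn}$ be i.i.d.\ with distribution function $G$ and masses
$g_j$, independent of $\mathcal A:=\sigma(A(s):s\in\bbz)$. For $\nu\le A(s)$, the $\nu$-th
customer of slot $s$ departs in slot $s+S_{s,\nu}$. The vectors
$\xi(s):=(A(s),S_{s,1},S_{s,2},\dots)$ are i.i.d., and
\[
D(t)=\sum_{j\ge1}B_{t-j,j},\qquad\text{where } B_{s,j}:=\#\{\nu\le A(s):S_{s,\nu}=j\}.
\]
From now on $\kappa:=\bbe[A(0)^2]<\infty$ and $\sum_k\Gb(k)<\infty$. As $\Gb$ is monotone, the
latter implies $k\Gb(k)\to0$. Let $J\subset\bbn$ and $p=\sum_{j\in J}g_j$. Given $A(s)$, the sum
$\sum_{j\in J}B_{s,j}$ is binomial with parameters $A(s)$ and $p$. Since $\lambda\le\kappa$,
\begin{equation}\label{eqBinomial}
\bbe\Bigl[\sum_{j\in J}B_{s,j}\Bigr]=\lambda p,\qquad
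\Var\Bigl(\sum_{j\in J}B_{s,j}\Bigr)=\lambda p(1-p)+p^2\Var(A(0))\le\kappa p.
\end{equation}
Thus $D(t)$ and the queue length $Y:=\sum_{s\le0}\sum_{j>-s}B_{s,j}$ are square integrable: each
is a sum over arrival slots of independent terms with summable means and variances.

For $0\le k\le r$ define
\[
I_t(k):=\ind{Z(t)>k}=\prod_{i=1}^k\ind{A(t-i)=0},\qquad
N_n(k,r):=\sum_{t=1}^nI_t(k)\sum_{j>r}B_{t-j,j}.
\]
The two factors in each summand involve disjoint sets of slots, so
$\bbe[N_n(k,r)]=n\lambda c^k\Gb(r)$. If $I_t(k)=1$, then $B_{t-j,j}=0$ for all $j\le k$. Hence
\begin{equation}\label{eqMean}
N_n(k):=\sum_{t=1}^nD(t)I_t(k)=N_n(k,k),\qquad \bbe[N_n(k)]=n\lambda c^k\Gb(k).
\end{equation}
In particular $\bbe[D(0)]=\lambda$ and $1-H(k)=c^k\Gb(k)$. The counts $N_n(k)$ are nonincreasing
in $k$ and vanish for large $k$, and $N_n(k)=0$ implies $\widehat G_n(k)=1$. So
$\mathcal G_n-\mathcal G$ is a random element of $c_0$. We abbreviate
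\[
w_n:=\sqrt n(\hat c_n-c),\qquad
U_n(k):=\frac{N_n(k)-\bbe[N_n(k)]}{\lambda\sqrt n},\qquad
\Delta_n(k):=\sqrt n\bigl(\widehat G_n(k)-G(k)\bigr).
\]

\subsection{A Counterexample}

\begin{Proposition}\label{PropCounter}
Let $\sqrt c<\theta\le1$ and $\Gb(k)=q^k$ with $c/\theta^2<q<1$. Then
$\sup_k\theta^k|\Delta_n(k)|\to\infty$ in probability.
\end{Proposition}

\begin{proof}
Choose $v$ with $cq<v<\theta^2q^2$, and integers $k_n\to\infty$ with $v<nv^{k_n}\le1$. By
\eqref{eqMean},
\[
\bbp(N_n(k_n)\ge1)\le n\lambda(cq)^{k_n}\le\lambda(cq/v)^{k_n}\to0.
\]
If $N_n(k_n)=0$, then $\widehat G_n(k_n)=1$, and therefore
$(\theta^{k_n}\Delta_n(k_n))^2=n(\theta q)^{2k_n}\ge v(\theta^2q^2/v)^{k_n}\to\infty$.
\end{proof}

With $\theta=1$, Bernoulli arrivals, $c=1/4$ and $q=1/2$, all assumptions of
\cite[Theorem 1.1]{sw} are met and its conclusion fails. The proof given there breaks down at
\cite[Lemma 4.3]{sw}, which needs the linear map $(x_k)\mapsto(c^{-k}x_k)$ to be continuous in
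the supremum norm. It is not, as it multiplies the $k$-th unit vector by $c^{-k}$.

\subsection{Preliminary Results}

Apart from basic facts on weak convergence and Gaussian vectors, we use two classical results.
\begin{itemize}
\item \emph{The central limit theorem for $r$-dependent sequences} (\cite{hr}, in the form of
\cite[Theorem 6.4.2]{bd}). If $(X_t)$ is strictly stationary, $r$-dependent, centered and square
integrable, then $n^{-1/2}\sum_{t=1}^nX_t\dto\mathcal N(0,\sigma^2)$, where $\sigma^2$ is the
limit of the variances. (The case $\sigma=0$ is Chebyshev's inequality.)
\item \emph{Bernstein's inequality} (a weak form of \cite[Theorems 2.1 and 2.8]{jlr}). If $N$ is
a sum of independent Bernoulli variables and $\mu=\bbe[N]<\infty$, then
\begin{equation}\label{eqBernstein}
\bbp(|N-\mu|>x)\le2\exp\Bigl(-\frac{x^2}{2\mu+x}\Bigr),\qquad x>0.
\end{equation}
Countable sums are covered by passing to the limit.
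\end{itemize}

The following lemma is the central estimate. Its second inequality is needed only for part b).

\begin{Lemma}\label{LemmaVariance}
Let $K:=2\kappa+4\lambda^2/(1-c)$ and $\mu_n(k):=\bbe[N_n(k)\mid\mathcal A]$. For $n\ge1$ and
$0\le k\le r$,
\[
\Var(N_n(k,r))\le Knc^k\Gb(r),\qquad \Var(\mu_n(k))\le Knc^k\Gb(k)^2.
\]
\end{Lemma}

\begin{proof}
A customer arriving in slot $s$ is counted in $N_n(k,r)$ exactly when its service time lies in
\[
J_s:=\{j>r:\ 1\le s+j\le n,\ I_{s+j}(k)=1\}.
\]
Because $j>k$, this set depends only on the arrivals \emph{after} slot $s$. Put
$p_s:=\sum_{j\in J_s}g_j\le\Gb(r)$ and $M_s:=\sum_{j\in J_s}B_{s,j}-\lambda p_s$. Then
$\sum_sp_s=\Gb(r)\sum_{t=1}^nI_t(k)$, and so
\begin{equation}\label{eqSplit}
N_n(k,r)=\sum_{s}M_s+\lambda\Gb(r)\sum_{t=1}^nI_t(k).
\end{equation}
The variable $M_s$ is a function of $(\xi(u))_{u\ge s}$. Given $(\xi(u))_{u>s}$, it has mean
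zero and variance at most $\kappa p_s$, by \eqref{eqBinomial}. The $M_s$ are therefore
orthogonal, and
\[
\Var\Bigl(\sum_sM_s\Bigr)\le\kappa\sum_s\bbe[p_s]=\kappa nc^k\Gb(r).
\]
The covariance of $I_t(k)$ and $I_{t+h}(k)$ is zero for $|h|\ge k$ and at most $c^{k+|h|}$
otherwise, so $\Var(\sum_{t=1}^nI_t(k))\le2nc^k/(1-c)$. The first claim now follows from
$\Var(X+X')\le2\Var(X)+2\Var(X')$.

For the second, take $r=k$ and condition \eqref{eqSplit} on $\mathcal A$. The last term is
unchanged, and $M_s$ becomes $(A(s)-\lambda)p_s$. These variables are orthogonal for the same
reason as before, with second moments at most $\kappa\bbe[p_s^2]\le\kappa\Gb(k)\bbe[p_s]$. Both
variance bounds now carry the factor $\Gb(k)^2$.
\end{proof}

We say that random sequences $X_n=(X_n(k))_{k\in\bbn}$ have \emph{negligible tails} if
\[
\lim_{l\to\infty}\limsup_{n\to\infty}\bbp\Bigl(\sup_{k\ge l}|X_n(k)|>\epsilon\Bigr)=0
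\quad\text{for every }\epsilon>0.
\]
The next criterion is standard, cf.\ \cite[Lemma 2.1]{henze}.

\begin{Lemma}\label{LemmaC0}
Let $X_n$ be random elements of $c_0$ with negligible tails, whose finite dimensional
distributions converge to those of a random sequence $X$. Then $X\in c_0$ a.s.\ and $X_n\dto X$
in $c_0$.
\end{Lemma}

\begin{proof}
By the portmanteau theorem,
$\bbp(\max_{l\le k\le m}|X(k)|>\epsilon)\le\limsup_n\bbp(\sup_{k\ge l}|X_n(k)|>\epsilon)$.
Letting $m\to\infty$ and then $l\to\infty$ gives $X\in c_0$ a.s. Let $\pi_l$ set all coordinates
$k\ge l$ to zero, and let $f$ be bounded and Lipschitz on $c_0$. Then
$\bbe[f(\pi_lX_n)]\to\bbe[f(\pi_lX)]$ for each $l$, while $\limsup_n\bbe|f(X_n)-f(\pi_lX_n)|$
and $\bbe|f(X)-f(\pi_lX)|$ vanish as $l\to\infty$.
\end{proof}

\section{Finite Dimensional Central Limit Theorems}\label{SectionFidi}

We first treat the counts and then the estimator. Any finite linear combination
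$T_n=\alpha w_n+\sum_{k=0}^m\beta_kU_n(k)$ equals $n^{-1/2}\sum_{t=1}^n\vartheta_t$ for the
stationary, centered and square integrable sequence
\[
\vartheta_t:=\alpha\bigl(\ind{A(t)=0}-c\bigr)
+\sum_{k=0}^m\beta_k\bigl(\lambda^{-1}D(t)I_t(k)-c^k\Gb(k)\bigr).
\]

\begin{Theorem}\label{TheoremCounts}
The finite dimensional distributions and the covariances of $(w_n,U_n(0),U_n(1),\dots)$ converge
to those of a centered Gaussian sequence $(w,U_0,U_1,\dots)$. For any two linear combinations
$T_n,T_n'$ as above, $\bbe[T_n'T_n]\to\sum_{i\in\bbz}\bbe[\vartheta_0'\vartheta_i]$, and this
series converges absolutely.
\end{Theorem}

\begin{proof}
Let $Q_i:=\sum_{s\le0}B_{s,i-s}\ge0$, so that $\sum_{i\ge1}Q_i=Y$. For $i>m\ge k$, the variables
$A(i)$, $I_i(k)$ and $D(i)-Q_i$ depend only on slots after $0$. Hence
$\bbe[\vartheta_i\mid\xi(s),s\le0]=b(Q_i-\bbe[Q_i])$ with $b:=\lambda^{-1}\sum_k\beta_kc^k$, and
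\[
\sum_{i>m}|\bbe[\vartheta_0'\vartheta_i]|\le|b|\,\bbe\bigl[|\vartheta_0'|(Y+\bbe[Y])\bigr]<\infty.
\]
For negative $i$, use stationarity and exchange $\vartheta$ and $\vartheta'$. Dominated
convergence in $\bbe[T_n'T_n]=\sum_{|i|<n}(1-|i|/n)\bbe[\vartheta_0'\vartheta_i]$ proves the
claims on covariances. Let $\sigma^2:=\lim_n\bbe[T_n^2]$.

For $r\ge m$, define $T_n^{(r)}$ by replacing $D(t)$ with $\sum_{j\le r}B_{t-j,j}$ in
$\vartheta_t$ and centering again. The new summands are functions of $\xi(t-r),\dots,\xi(t)$,
hence $r$-dependent. So $T_n^{(r)}\dto\mathcal N(0,\sigma_r^2)$, where
$\sigma_r=\lim_n\|T_n^{(r)}\|_{L^2}$. The part removed from $N_n(k)$ is $N_n(k,r)$, so Lemma
\ref{LemmaVariance} gives
\[
\sup_n\|T_n-T_n^{(r)}\|_{L^2}\le d_r:=\lambda^{-1}\sqrt{K\Gb(r)}\sum_{k=0}^m|\beta_k|.
\]
Consequently $|\sigma-\sigma_r|\le d_r$ and
$\limsup_n|\bbe[e^{\mathrm iuT_n}]-e^{-u^2\sigma_r^2/2}|\le|u|d_r$ for $u\in\bbr$. As $d_r\to0$,
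we obtain $T_n\dto\mathcal N(0,\sigma^2)$. The Cram\'er--Wold device finishes the proof.
\end{proof}

Let $\Omega_n$ be the event that $\hat c_n>0$, $N_n(0)>0$ and $N_n(\lceil\sqrt n\rceil)=0$. We
have $\hat c_n\to c$ and $N_n(0)/n\to\lambda$ in probability by Theorem \ref{TheoremCounts}, and
$\bbe[N_n(\lceil\sqrt n\rceil)]\le n\lambda c^{\sqrt n}\to0$. Hence $\bbp(\Omega_n)\to1$. On
$\Omega_n$ put
\[
\rho_n(k):=\Bigl(\frac{c}{\hat c_n}\Bigr)^k\frac{n\lambda}{N_n(0)}
=\Bigl(1+\frac{w_n}{c\sqrt n}\Bigr)^{-k}\Bigl(1+\frac{U_n(0)}{\sqrt n}\Bigr)^{-1}.
\]
There,
$1-\widehat G_n(k)=\hat c_n^{-k}N_n(k)/N_n(0)=\rho_n(k)\bigl(\Gb(k)+c^{-k}U_n(k)/\sqrt n\bigr)$,
that is,
\begin{equation}\label{eqExact}
\Delta_n(k)=-\rho_n(k)\,c^{-k}U_n(k)-\sqrt n\bigl(\rho_n(k)-1\bigr)\Gb(k).
\end{equation}

\begin{Corollary}\label{CorFidi}
The finite dimensional distributions of $\Delta_n$ converge to those of the centered Gaussian
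sequence
\begin{equation}\label{eqV}
V_k:=-c^{-k}U_k+\Gb(k)\bigl(U_0+kw/c\bigr),\qquad k\in\bbn,
\end{equation}
whose covariance kernel is \eqref{eqKernel}.
\end{Corollary}

\begin{proof}
For fixed $k$, Taylor's formula gives $\sqrt n(\rho_n(k)-1)=-kw_n/c-U_n(0)+o_{\bbp}(1)$. The
convergence follows from \eqref{eqExact}, Theorem \ref{TheoremCounts} and Slutsky's lemma. With
$W_k:=(1-H(k))U_0-U_k$ we may write
\[
V_k=c^{-k}W_k+k(1-H(k))c^{-k-1}w.
\]
Since $(1-H(k))U_n(0)-U_n(k)=n^{-1/2}\sum_{t=1}^n\eta_t(k)$, Theorem \ref{TheoremCounts} yields
$\bbe[W_kW_m]=\tau_{k,m}$ and $\bbe[wW_m]=\gamma_m$, with absolutely convergent series. For the
second identity, note that $\eta_i(m)$ is centered, and independent of $A(0)$ when $i<0$.
Together with $\bbe[w^2]=c(1-c)$, this gives \eqref{eqKernel}.
\end{proof}

\begin{Remark}\label{RemarkSign}
Take Bernoulli arrivals, so that $\lambda=1-c$, and let all service times equal $2$. Then
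$\eta_t(1)=A(t-2)(A(t-1)-\lambda)/\lambda$, whence $\tau_{1,1}=c$ and $\gamma_1=-c(1-c)$.
Formula \eqref{eqKernel} gives $\bbe[V_1^2]=1$. This is as expected, because up to boundary
terms $\widehat G_n(1)$ is here the lag one sample autocorrelation of the i.i.d.\ sequence
$(A(t))$. The signs printed in \cite{sw} give $(4-3c)/c>1$.
\end{Remark}

\section{Proof of the Functional Central Limit Theorem}\label{SectionFCLT}

By Corollary \ref{CorFidi} and Lemma \ref{LemmaC0}, parts a) and b) only require negligible
tails. The next lemma reduces this to a question about the counts.

\begin{Lemma}\label{LemmaTransfer}
Let $0<\theta\le1$. If the sequences $(\theta^kc^{-k}U_n(k))_k$ have negligible tails, then so
do the sequences $(\theta^k\Delta_n(k))_k$.
\end{Lemma}

\begin{proof}
On $\Omega_n$ let
$\Lambda_n:=\sqrt n\,\bigl(|\log(\hat c_n/c)|+|\log(N_n(0)/(n\lambda))|\bigr)$, and let
$\Lambda_n:=0$ elsewhere. By Theorem \ref{TheoremCounts}, $\Lambda_n$ is bounded in probability.
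Since also $\bbp(\Omega_n)\to1$ and $k\Gb(k)\to0$, it suffices to show that on $\Omega_n$
\begin{equation}\label{eqPathwise}
|\Delta_n(k)|\le e^{2\Lambda_n}\bigl(c^{-k}|U_n(k)|+k\Gb(k)\bigr)\quad\text{for all }k\in\bbn.
\end{equation}
If $k\le\sqrt n$, then $|\log\rho_n(k)|\le k\Lambda_n/\sqrt n\le\Lambda_n$. Thus
$\rho_n(k)\le e^{\Lambda_n}$ and
$\sqrt n|\rho_n(k)-1|\le k\Lambda_ne^{\Lambda_n}\le ke^{2\Lambda_n}$, and \eqref{eqPathwise}
follows from \eqref{eqExact}. If $k>\sqrt n$, then $N_n(k)=0$, so that
$\Delta_n(k)=\sqrt n\,\Gb(k)=-c^{-k}U_n(k)$.
\end{proof}

\subsection{The Weighted Limit Theorem}

\begin{proof}[Proof of Theorem \ref{TheoremMain} a)]
By Chebyshev's inequality and Lemma \ref{LemmaVariance} with $r=k$,
\begin{equation}\label{eqChebyshev}
\bbp\Bigl(\sup_{k\ge l}\theta^kc^{-k}|U_n(k)|>\epsilon\Bigr)
\le\frac{K}{\lambda^2\epsilon^2}\sum_{k\ge l}\theta^{2k}c^{-k}\Gb(k)\quad\text{for all }n.
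\end{equation}
For $\theta=\sqrt c$ the right side tends to zero as $l\to\infty$. Now apply Lemma
\ref{LemmaTransfer}.
\end{proof}

\begin{Remark}
On $\Omega_n$ we have
$\sqrt n(\widehat H_n(k)-H(k))=\rho_n(0)\bigl(c^k\Gb(k)U_n(0)-U_n(k)\bigr)$. These sequences
have negligible tails, by \eqref{eqChebyshev} with $\theta=c$. Jointly with $w_n$, they
therefore converge to $(w,(W_k)_k)$ in $\bbr\times c_0$. So the limit theorem for
$\widehat H_n$ in \cite[Theorem 4.2]{sw} is correct, and a finite mean of $G$ is enough for it.
\end{Remark}

\subsection{Sufficiency of the Tail Condition}

Write $a_k:=c^{-k}\Gb(k)$. If $\sum_ka_k<\infty$, then \eqref{eqChebyshev} with $\theta=1$
already proves b). To reach \eqref{eqT}, we use that the customers are independent given
$\mathcal A$. Conditionally on $\mathcal A$, the count
$N_n(k)=\sum_s\sum_{\nu\le A(s)}\ind{S_{s,\nu}\in J_s}$, with $J_s$ as in Lemma
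\ref{LemmaVariance} for $r=k$, is a sum of independent Bernoulli variables and has mean
$\mu_n(k)$.

\begin{proof}[Proof of Theorem \ref{TheoremMain} b)]
Fix $\epsilon>0$ and put $x_k:=\epsilon\lambda\sqrt n\,c^k$ and $b_k:=a_k/(\lambda\epsilon^2)$.
Then $\bbe[N_n(k)]=b_kx_k^2$. The $b_k$ do not depend on $n$, and \eqref{eqT} implies $b_k\to0$
and $\sum_ke^{-1/(4b_k)}<\infty$. Let
\[
P_{n,k}:=\bbp\bigl(c^{-k}|U_n(k)|>2\epsilon\bigr)=\bbp\bigl(|N_n(k)-b_kx_k^2|>2x_k\bigr).
\]
By Lemma \ref{LemmaTransfer} with $\theta=1$, it suffices to prove
$\sup_n\sum_{k\ge l}P_{n,k}\to0$ as $l\to\infty$. Fix $L>0$, take $l$ so large that
$b_l^*:=\sup_{k\ge l}b_k\le1/L$, and let $k\ge l$.

\medskip\noindent\textbf{Case 1: $x_k<L$.} Here $b_kx_k^2\le x_k$, so a deviation of more than
$2x_k$ requires $N_n(k)\ge1$. By Markov's inequality, $P_{n,k}\le b_l^*x_k^2$.

\medskip\noindent\textbf{Case 2: $x_k\ge L$.} By Lemma \ref{LemmaVariance},
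\[
\bbp\bigl(|\mu_n(k)-b_kx_k^2|>x_k\bigr)\le Knc^k\Gb(k)^2/x_k^2=Kb_k\Gb(k)/\lambda.
\]
Outside this event, a deviation of more than $2x_k$ requires $|N_n(k)-\mu_n(k)|>x_k$, and
$2\mu_n(k)+x_k\le2b_kx_k^2+3x_k\le\max\{4b_kx_k^2,6x_k\}$. Applying \eqref{eqBernstein}
conditionally on $\mathcal A$ and using $e^{-x/6}\le6/x$, we get
\[
P_{n,k}\le Kb_k\Gb(k)/\lambda+2e^{-1/(4b_k)}+12/x_k.
\]

The $x_k$ form a geometric sequence with ratio $c$. Hence the $x_k^2$ of Case 1 add up to at
most $L^2/(1-c^2)$, and the $1/x_k$ of Case 2 to at most $1/(L(1-c))$. For every $n$, therefore,
\[
\sum_{k\ge l}P_{n,k}\le\frac{b_l^*L^2}{1-c^2}
+\sum_{k\ge l}\Bigl(\frac{Kb_k\Gb(k)}{\lambda}+2e^{-1/(4b_k)}\Bigr)+\frac{12}{L(1-c)}.
\]
Let $l\to\infty$ and then $L\to\infty$.
\end{proof}

\subsection{Necessity of the Tail Condition}

\begin{proof}[Proof of Theorem \ref{TheoremMain} c)]
A limit of $\Delta_n$ in $c_0$ has the finite dimensional distributions of $\mathcal V$, so its
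existence implies $\mathcal V\in c_0$ a.s. Assume the latter. By \eqref{eqV} and $k\Gb(k)\to0$,
we then have $c^{-k}U_k\to0$ a.s.

\medskip\noindent\textbf{Step 1:} We show that for $1\le k\le m$ and all real
$\beta_{k+1},\dots,\beta_m$,
\begin{equation}\label{eqLower}
\Var\Bigl(U_k+\sum_{i=k+1}^m\beta_iU_i\Bigr)\ge\frac{1-c}{\lambda}\,G(k)\,c^k\Gb(k).
\end{equation}
With the $\mathcal A$-measurable function
$f(t):=\ind{1\le t\le n}\bigl(I_t(k)+\sum_{i=k+1}^m\beta_iI_t(i)\bigr)$,
\[
F_n:=N_n(k)+\sum_{i=k+1}^m\beta_iN_n(i)=\sum_s\sum_{\nu\le A(s)}f(s+S_{s,\nu}).
\]
Given $\mathcal A$, the terms on the right are independent. A term equals $0$ if
$S_{s,\nu}\le k$, because $Z(s+S_{s,\nu})\le S_{s,\nu}$. It equals $1$ if the customer is
counted in $N_n(k)$ but not in $N_n(k+1)$. For a random variable $X$ with an independent copy
$X'$, we have $\Var(X)=\frac12\bbe[(X-X')^2]\ge\bbp(X=0)\bbp(X=1)$. Summing over the customers
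gives $\Var(F_n\mid\mathcal A)\ge G(k)(\mu_n(k)-\mu_n(k+1))$. By \eqref{eqMean},
\[
\Var(F_n)\ge G(k)\,n\lambda\bigl(c^k\Gb(k)-c^{k+1}\Gb(k+1)\bigr)\ge n\lambda(1-c)G(k)c^k\Gb(k).
\]
Divide by $n\lambda^2$. The convergence of covariances in Theorem \ref{TheoremCounts} gives
\eqref{eqLower}.

\medskip\noindent\textbf{Step 2:} Let $\epsilon>0$ and $\delta:=(1-c)/(2\lambda)$. Choose $l$
with $G(l)\ge\frac12$ and $\bbp(\sup_{k\ge l}c^{-k}|U_k|\le\epsilon)\ge\frac12$. For
$l\le k\le m$, the conditional law of $c^{-k}U_k$ given $U_{k+1},\dots,U_m$ is normal, with
variance at least $\delta a_k$ by \eqref{eqLower}. Whatever its mean, it puts mass at least
$q_k:=\bbp(\sqrt{\delta a_k}\,|\zeta|>\epsilon)$ outside $[-\epsilon,\epsilon]$, where $\zeta$
is standard normal. Conditioning successively for $k=l,\dots,m$, we find
\[
\frac12\le\bbp\Bigl(\max_{l\le k\le m}c^{-k}|U_k|\le\epsilon\Bigr)
\le\prod_{k=l}^m(1-q_k)\le\exp\Bigl(-\sum_{k=l}^mq_k\Bigr).
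\]
As $m$ is arbitrary, $\sum_kq_k<\infty$. For $x\ge0$ we have
$\bbp(|\zeta|>x)\ge(2\pi)^{-1/2}e^{-(x+1)^2/2}\ge(2\pi)^{-1/2}e^{-1-x^2}$. Hence
$\sum_k\exp(-\epsilon^2/(\delta a_k))<\infty$ for every $\epsilon>0$, which is \eqref{eqT}.
\end{proof}

\begin{Remark}
The kernel printed in \cite{sw} is that of $(V_k-2k\Gb(k)w/c)_k$, which differs from
$\mathcal V$ by a null sequence. A centered Gaussian element of $c_0$ with that kernel thus also
exists only under \eqref{eqT}. In particular, the need for \eqref{eqT} is unrelated to the sign
error.
\end{Remark}

\end{document}
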